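# On the worst-case optimality of the layerwise quantization bound for deep convolutional neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Houache, Aujol and Traonmilin bound the quantization error of a convolutional neural network (CNN) using its layer norms, filter sizes and channel counts. We determine, up to a small constant, how much a better quantizer can gain on their guarantee in the worst case. Consider stride-one ReLU networks with $L\ge2$ layers, $p\times p$ filters ($p\ge3$), and the same even number $c\ge4$ of channels from input to output. For each bit width $b\ge\log_2(p^2cL^2)+21$, we construct a network from which **every** $b$-bit integer network of the same architecture differs by at least $1/8$ of the guarantee, or $1/11$ if real biases may be added. The quantized network may have arbitrary per-filter scales and need not be close to the original, so equalization and retraining are covered. Conversely, a data-free rounding asymptotically halves the guarantee as depth and fan-in grow. No rounding rule achieves a better universal factor.

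## 1 Introduction

Quantization stores the weights of a neural network as short integers. When the network is used in a critical system, one also needs a guarantee that its output has changed little on every admissible input. For a CNN $R_\theta$ of depth $L$ with inputs bounded by $D$, Houache et al. (2025) prove that

$$
\sup_x\|R_\theta(x)-R_{\theta'}(x)\|_\infty\le D\Big(\sum_{\ell=1}^Lp_\ell^2c_{\ell-1}\Big)\,r_{conv}^{L-1}\,\|\theta-\theta'\|_\infty. \tag{1}
$$

Here $p_\ell$ are the filter sizes, $c_\ell$ the channel counts, and $r_{conv}$ a geometric mean of layer norms. This improves earlier bounds by many orders of magnitude, but remains very large. The authors consider two ways to reduce it: adaptive rounding, and reparametrization by cross-layer equalization.

A pair $(\theta,\theta')$ that nearly attains (1) does not show the limits of such methods, because a quantizer chooses $\theta'$. It can make errors cancel, rescale channels, or train a different network with the same realization. We therefore ask: how many bits can the best possible quantizer save over the guarantee given by (1)? Our contributions are as follows.

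**A lower bound for all quantizers:** For stride-one architectures with a constant even number $c\ge4$ of channels, $p\ge3$ and $b\ge\log_2(p^2cL^2)+21$, no method returning a $b$-bit network of the same architecture saves more than three bits in the worst case. With added full-precision biases, it saves fewer than $3.5$.

**The exact gain from rounding:** Balanced rounding saves asymptotically one bit on every deep bias-free CNN with large, comparable fan-ins. This is the best universal gain for rules that round each weight up or down.

**The optimal bit width:** For the architectures of the lower bound, and small enough tolerances, we determine the bit width needed for a whole norm-bounded class up to an additive error of four bits.

## 2 Related Works

The closest lower bounds are those of Gonon et al. (2023). For networks of width $N$ and layer norms at most $r$, they place the Lipschitz constant of $\theta\mapsto R_\theta$ between constant multiples of $Lr^{L-1}$ and $NL^2r^{L-1}$. They also show that floor quantization needs a number of bits linear in $L$ when $r>1$. These results concern chosen pairs of parameters or one fixed quantizer.

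Ou and Bölcskei (2024, Corollary 3.3) treat arbitrary quantizers, for fully connected networks with bounded entries. Their covering-number argument applies to any weight alphabet and determines the bit width up to a constant *factor*. We treat convolutional networks and scaled integer grids, and obtain an *additive* constant.

Many methods improve on nearest rounding. They include AdaRound (Nagel et al., 2020), equalization with bias correction (Nagel et al., 2019), and greedy or discrepancy-based rounding (Lybrand and Saab, 2021; Chee et al., 2025). Balancing the rounding errors within a filter is the classical largest-remainder rule, used for networks in SQuant (Guo et al., 2022). Our contribution for that rule is its worst-case analysis. Houache et al. (2026) replace the supremum in (1) by a quantile, a setting that our lower bounds do not address.

Our main tool is a stable identifiability result. Identifiability up to permutation and scaling, from exact knowledge of the function, was studied by Phuong and Lampert (2020) and Rolnick and Kording (2020). We need it from approximate knowledge, with no bound on the competing weights and no loss in depth or width. The proof borrows three ideas:

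- a ReLU layer no wider than the input loses a dimension when a neuron is inactive (see Hanin and Sellke, 2017);
- linear inequalities can be counted by a midpoint argument, as with the hiding sets of Kaibel and Weltge (2015);
- ratios of products along cycles are invariant under diagonal scaling (see Rothblum and Schneider, 1980).

## 3 Preliminaries

We write $\|\cdot\|$ for the infinity norm of a vector and for the induced matrix norm, which is the largest $\ell^1$ norm of a row.

**Definition 3.1. Convolutional network.** Let $L\ge2$ and $\sigma(t)=\max(t,0)$. Given filter sizes $p_\ell$, strides $s_\ell$ and channel counts $c_\ell$, the parameters $\theta=(K_1,\dots,K_L)$ define $R_\theta(x)=y_L$, where $y_0=x$ and

$$
y_\ell(i,u)=\sigma\Big(\sum_{j=1}^{c_{\ell-1}}\ \sum_{w\in\{0,\dots,p_\ell-1\}^2}K_\ell[i,j,w]\,y_{\ell-1}(j,s_\ell u+w)\Big),\qquad u\in\mathbb Z^2 .
$$

The array $K_\ell[i,\cdot,\cdot]$ is a *filter*, and $W_\ell$ denotes the linear map of layer $\ell$. We set

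$$
n_\ell=p_\ell^2c_{\ell-1},\qquad S=\sum_{\ell=1}^L n_\ell,\qquad \operatorname{Err}(\theta,\theta')=\sup_{\|x\|\le D}\|R_\theta(x)-R_{\theta'}(x)\|.
$$

Networks have no biases unless stated otherwise. A network *with biases* adds a real number $\beta_{\ell,i}$ inside $\sigma$. The *uniform architecture* $(L,p,c)$ has $p_\ell=p$, $s_\ell=1$ and $c_0=\dots=c_L=c$, so that $S=p^2cL$.

In a uniform architecture, each output depends on a square of side $L(p-1)+1$. Our lower bounds thus hold on finite images containing such a receptive field.

**Definition 3.2. $b$-bit network.** Let $M=2^b-1$. A network is *$b$-bit* if each filter is a positive real multiple of an array of integers in $[-M,M]$. Each filter may have its own multiplier.

**Definition 3.3. Rounding.** Following Houache et al. (2025), the step of a nonzero layer is $\eta_\ell=\max|K_\ell|/M$. A *rounding* of $\theta$ replaces each weight $t$ of layer $\ell$ by $\eta_\ell\lfloor t/\eta_\ell\rfloor$ or $\eta_\ell\lceil t/\eta_\ell\rceil$.

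Every rounding is a $b$-bit network. So is any network obtained by equalizing, compensating errors or retraining, provided its final weights lie on such grids.

**Theorem 3.4 (Previous bound; Houache et al., 2025, Theorem 4.4).** *If $\|W_\ell\|,\|W'_\ell\|\le r_\ell$ for all $\ell$, then (1) holds with $r_{conv}^{L-1}=\max_\ell\prod_{k\ne\ell}r_k$.*

We take $r_\ell=\|W_\ell\|+n_\ell\eta_\ell$, which is valid for $\theta$ and all its roundings. For nearest rounding, Theorem 3.4 guarantees an error of at most

$$
B(\theta):=\tfrac12\,D\,S\,r_{conv}^{L-1}\max_\ell\eta_\ell .
$$

Smaller valid $r_\ell$ would decrease $B(\theta)$, so our lower bounds hold for those choices too. Dividing $B(\theta)$ by two amounts to saving one bit.

## 4 Theoretical results

We first describe the hard network. Let $\mathcal W=\{0,\dots,p-1\}^2$, $\mathbf d=(p-1,p-1)$ and $\mathcal W^\circ=\mathcal W\setminus\{0,\mathbf d\}$. Split the channels into equal halves $I_0$ and $I_1$. Put $v_i=0$ for $i\in I_0$ and $v_i=\mathbf d$ for $i\in I_1$. Let

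$$
\eta=1/M,\qquad \gamma=2^{-15}/L.
$$

All layers of $\theta^\star$ use the same filters. If $j^+,j^-$ are the first two channels of the half not containing $i$, the nonzero weights of filter $i$ are

$$
\begin{aligned}
K[i,i,v_i]&=1,\\
K[i,j^\pm,v_{j^\pm}]&=\pm\gamma,\\
K[i,j,w]&=\eta/2\qquad(j\text{ in the other half},\ w\in\mathcal W^\circ).
\end{aligned}\tag{2}
$$

**Theorem 4.1 (Lower bound for all quantizers).** *Consider the uniform architecture $(L,p,c)$ with $p\ge3$ and $c\ge4$ even. Assume that $M\ge2^{20}LS$, which holds if $b\ge\log_2(p^2cL^2)+21$. Then every $b$-bit network $\theta'$ of this architecture satisfies*

$$
\operatorname{Err}(\theta^\star,\theta')\ge B(\theta^\star)/8 .
$$

*If $\theta'$ may also have arbitrary real biases, then $\operatorname{Err}(\theta^\star,\theta')\ge B(\theta^\star)/11$.*

Each line of (2) has its own role. The unit weights slide the two halves past each other, so different layers read different input pixels and their errors cannot cancel. The weights $\pm\gamma$ make every ReLU visible in the output. This forces an accurate competitor to reproduce every neuron, up to scale, in the same layer and at the same pixel. The weights $\eta/2$ connect the halves in both directions, so a rescaling that refines the grid in one direction coarsens it in the other.

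**Remark 4.2 (Number formats).** The proof uses only that two nonzero weights of a filter differ in magnitude by a factor at most $M$. It therefore covers nonuniform codebooks with this dynamic range. It does not cover formats with a much larger range, such as floating point.

We next show that some gain is always available.

**Theorem 4.3 (One bit can be saved).** *Every CNN of Definition 3.1 has a rounding $\theta'$, computable without data by sorting within each filter, such that*

$$
\operatorname{Err}(\theta,\theta')\le\frac12\Big(1+\frac{n_1+2L}{S}\Big)B(\theta).
$$

**Theorem 4.4 (Rounding saves no more).** *For every uniform architecture with $p,c\ge2$ and every $b\ge1$, there is a network $\theta$ all of whose roundings satisfy*

$$
\operatorname{Err}(\theta,\theta')\ge\frac12\Big(1-\frac1c\Big)\Big(1-\frac1{p^2}\Big)e^{-2S/M}B(\theta).
$$

Both factors tend to $1/2$ as $L$, $p$, $c$ and $M/S$ grow. If $p=3$ is fixed, the best limiting factor lies between $4/9$ and $1/2$.

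**Corollary 4.5 (Optimal bit width).** *Fix a uniform architecture with $p\ge3$ and $c\ge4$ even, and numbers $\rho_1,\dots,\rho_L>0$. Put $\Pi=\prod_\ell\rho_\ell$ and, over bias-free networks of this architecture,*

$$
\mathcal E_b=\sup_{\theta:\ \|W_\ell\|\le\rho_\ell}\ \ \inf_{\theta'\ b\text{-bit}}\operatorname{Err}(\theta,\theta').
$$

*If $M\ge2^{20}LS$, then*

$$
\frac1{16}\le\frac{\mathcal E_b}{DS\Pi/M}\le\frac14\Big(1+\frac1L+\frac2{p^2c}\Big)e^{S/M}<0.4. \tag{3}
$$

*If $0<\varepsilon\le2^{-26}D\Pi/L$, the least bit width $b^\star$ with $\mathcal E_{b^\star}\le\varepsilon$ satisfies*

$$
\log_2\frac{DS\Pi}{\varepsilon}-4\le b^\star\le\log_2\frac{DS\Pi}{\varepsilon}. \tag{4}
$$

## 5 Orders of magnitude

Theorem 4.1 is a high-precision statement. When the product of norms is large, however, this is the range in which (1) gives a useful guarantee. Table 1 evaluates (4) for $p=3$, $c=512$ and $D=\varepsilon=1$. We use the depths and the values of $r_{conv}$ reported by Houache et al. (2025, Table 1).

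| Values taken from | $L$ | $\rho_\ell$ | $\log_2(DS\Pi/\varepsilon)$ | Optimal bit width $b^\star$ |
|---|---|---|---|---|
| ResNet18 | 18 | 44 | 114.6 | 111 to 114 |
| MobileNetV2 | 53 | 9 | 185.9 | 182 to 185 |
| ResNet50 | 50 | 37 | 278.3 | 275 to 278 |

*Table 1: Bits needed by the best quantizer on the class of uniform networks with these norms. The entries are evaluations of (4), not measurements on the trained models.*

## 6 Conclusion and Perspectives

For uniform architectures and sufficiently large bit widths, the norm product and the sum of fan-ins in (1) are both necessary, whatever $b$-bit network of that architecture is chosen. Rounding can gain asymptotically a factor two, and no method gains more than a factor eight, or eleven with biases. A practical guarantee must therefore use more information than layer norms and sizes, or restrict the inputs.

The hard network depends on $b$, and we do not claim that trained networks resemble it. We leave open the exact constant between two and eight, the sharp bound at small bit widths, and architectures whose hidden layers are wider than their input.

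## References

- J. Chee, A. Backurs, R. Heck, L. Zhang, J. Kulkarni, T. Rothvoss, S. Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
- A. Gonon, N. Brisebarre, R. Gribonval, E. Riccietti. Approximation speed of quantized vs. unquantized ReLU neural networks and beyond. *IEEE Trans. Inf. Theory*, 2023. arXiv:2205.11874.
- C. Guo et al. SQuant: On-the-fly data-free quantization via diagonal Hessian approximation. *ICLR*, 2022.
- B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- S. Houache, J.-F. Aujol, Y. Traonmilin. On the impact of the parametrization of deep convolutional neural networks on post-training quantization. arXiv:2502.01156, 2025.
- S. Houache, Y. Traonmilin, J.-F. Aujol. Layerwise error attribution for fast and robust mixed-precision post-training quantization. arXiv:2610.09877, 2026.
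- V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.*, 2015.
- E. Lybrand, R. Saab. A greedy algorithm for quantizing neural networks. *JMLR*, 2021.
- M. Nagel, M. van Baalen, T. Blankevoort, M. Welling. Data-free quantization through weight equalization and bias correction. *ICCV*, 2019.
- M. Nagel, R. A. Amjad, M. van Baalen, C. Louizos, T. Blankevoort. Up or down? Adaptive rounding for post-training quantization. *ICML*, 2020.
- W. Ou, H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
- M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- U. Rothblum, H. Schneider. Characterizations of optimal scalings of matrices. *Math. Program.*, 1980.

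## A Proof of main results

### A.1 The hard network in a moving frame

In Sections A.1–A.3 we work under the assumptions of Theorem 4.1. By positive homogeneity, dividing any biases by $D$, we may take $D=1$. Set

$$
\tau=S\eta,\qquad\delta=4L\gamma=2^{-13}.
$$

The assumption on $M$ reads $\tau\le\gamma/32$. We use the following consequence of $(1+3\gamma)^L-1\le3.01L\gamma$ and the Neumann series:

> **(P)** A product of at most $L$ matrices, each within $3\gamma$ of the identity, is within $\delta$ of the identity. So is its inverse.

Restrict the inputs to images of period $m=2L(p-1)+1$ in both directions. This can only decrease the error. Each layer then has $N=cm^2$ neurons, and each row of its $N\times N$ matrix consists of the weights of one filter and zeros.

In layer $\ell\in\{0,\dots,L\}$ of $\theta^\star$, give the *label* $a=(i,u)$ to the neuron of channel $i$ at pixel $u-\ell v_i$. A weight at offset $w$ connects label $(j,u')$ of layer $\ell-1$ to label $(i,u)$ of layer $\ell$ when

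$$
u'-u=w-\ell v_i+(\ell-1)v_j. \tag{5}
$$

In these labels, let $V_\ell$ be the matrix of layer $\ell$ and $F:\mathbb R^N\to\mathbb R^N$ the realization. Put

$$
G_0=I,\qquad G_\ell=V_\ell\cdots V_1,\qquad g_{\ell,a}(x)=(G_\ell x)_a .
$$

For $a=(i,u)$, let $a_\ell^\pm=(j^\pm,\,u+\ell(v_{j^\pm}-v_i))$. The $2L$ labels $a^\pm_1,\dots,a^\pm_L$ are distinct and differ from $a$. An *$\ell$-pair* is a set $\{(i,u),(j,u')\}$ with

$$
i\in I_0,\qquad j\in I_1,\qquad u'-u\in(\ell-1)\mathbf d+\mathcal W^\circ.
$$

For each $\ell$, every label belongs to exactly $(p^2-2)c/2$ such pairs.

**Lemma A.1.**

1. *Row $a$ of $V_\ell$ has entry $1$ in column $a$, entries $\pm\gamma$ in columns $a_\ell^\pm$, and entry $\eta/2$ in each column forming an $\ell$-pair with $a$. Its other entries vanish.*
2. *For the two labels of an $\ell$-pair, taken in either order, equation (5) at a layer $k\ne\ell$ has no solution $w\in\mathcal W$.*
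3. *The coefficient of $x_{a_\ell^+}$ in $g_{\ell,a}$ is $\gamma$.*
4. *We have $\|V_\ell-I\|\le2.01\gamma$ and $B(\theta^\star)\le(1+\delta)\tau/2$.*

*Proof.* Let $i\in I_0$ and $j\in I_1$. By (5), a connection at layer $k$ from $(j,u')$ to $(i,u)$ requires $u'-u=(k-1)\mathbf d+w$. A connection in the other direction requires $u'-u=(k-1)\mathbf d+(\mathbf d-w)$. Both $\mathcal W$ and $\mathcal W^\circ$ are invariant under $w\mapsto\mathbf d-w$, so (2) gives item 1. The squares $(k-1)\mathbf d+\mathcal W$, for $1\le k\le L$, meet only at integer multiples of $\mathbf d$. This gives item 2.

Along a path from input $a_\ell^+$ to label $a$ of layer $\ell$, the offsets sum to $\ell v_{j^+}$. As $v_{j^+}$ is a corner of $\mathcal W$, all offsets equal $v_{j^+}$. By (2), the only such path with nonzero weights stays in channel $j^+$ with weights $1$ and ends with the weight $\gamma$. This gives item 3.

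The entries $\eta/2$ in a row sum to at most $\tau/(4L)\le\gamma/128$, so $\|V_\ell-I\|\le2.01\gamma$. Moreover $\eta_\ell=\eta$ and $r_\ell\le1+2.01\gamma+\tau/L\le1+3\gamma$. This gives item 4. ∎

### A.2 Rigidity

Let $\theta'$ be any real-weight network of the same architecture, possibly with biases, such that

$$
\operatorname{Err}(\theta^\star,\theta')\le\tau/8. \tag{6}
$$

Let $F'$ be its realization, with outputs labelled like those of $F$. Deleting all its ReLUs assigns an affine form on $\mathbb R^N$ to each of its $NL$ neurons, and turns $F'$ into an affine map $G'$. Let $\mathcal P'$ be the closed polyhedron on which all these forms are nonnegative. Then $F'=G'$ on $\mathcal P'$. Similarly, $F=G_L$ on each of the sets

$$
\mathcal P_s=\{x:\ \|x\|\le1-s,\ \ g_{\ell,a}(x)\ge s\text{ for all }1\le \ell\le L\text{ and all }a\},\qquad s\ge0.
$$

By (P),

$$
[2\delta,1-2\delta]^N\subset\mathcal P_\tau. \tag{7}
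$$

The first lemma shows that $F'$ is affine on almost the whole region where $F$ is linear.

**Lemma A.2.** *Under (6), $\mathcal P_\tau\subset\mathcal P'$. The linear part $E_L$ of $G'-G_L$ satisfies $\|E_L\|\le\tau/2$, and*

$$
\|F(x)-G_Lx\|\le7\tau/8\qquad\text{for }x\in\mathcal P'\cap[-1,1]^N. \tag{8}
$$

*Proof.* We use two facts. First, a closed ball of radius $\tau/4$ centred in $\mathcal P_{s+\tau/2}$ lies in $\mathcal P_s$, because $\|G_\ell\|\le2$. Second, suppose a continuous map $H$ moves each point of such a ball by at most $\tau/4$. Then $H$ maps some point of the ball to its centre $y$. This is Brouwer's theorem applied to $x\mapsto y+x-H(x)$.

By (6) and (P), the map $H=G_L^{-1}F'$ moves each point of $\mathcal P_0$ by at most $\tau/4$. Hence every $y\in\mathcal P_{\tau/2}$ equals $H(x)$ for some $x$ with $\|x-y\|\le\tau/4$.

If $x\notin\mathcal P'$, consider the first layer with a form that is negative at $x$. The output of that layer lies in a coordinate hyperplane. The later layers are Lipschitz maps from $\mathbb R^N$ to $\mathbb R^N$, so $H(\mathbb R^N\setminus\mathcal P')$ has Lebesgue measure zero.

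Thus, for almost every $y\in\mathcal P_{\tau/2}$, the point $x$ lies in $\mathcal P'$ and $y=\Phi(x)$, where $\Phi=G_L^{-1}G'$ is affine. The convex set $\mathcal P_{\tau/2}$ has nonempty interior, so $\Phi$ is invertible. By continuity,

$$
\Phi^{-1}(y)\in\mathcal P'\quad\text{and}\quad\|\Phi^{-1}(y)-y\|\le\tau/4\qquad\text{for all }y\in\mathcal P_{\tau/2}.
$$

Applying the two facts to $\Phi^{-1}$ gives $\mathcal P_\tau\subset\Phi^{-1}(\mathcal P_{\tau/2})\subset\mathcal P'$.

By (6) and (7), each coordinate $f$ of $G'-G_L$ is now bounded by $\tau/8$ on $[1/4,3/4]^N$. This means that

$$
|f(\tfrac12\mathbf 1)|+\tfrac14\|\nabla f\|_1\le\tau/8.
$$

Hence $\|E_L\|\le\tau/2$, and $|f|\le6\tau/8$ on $[-1,1]^N$. Adding (6) gives (8). ∎

Next we construct inputs that switch off exactly one neuron of $\theta^\star$. Fix $(\ell,a)$ with $1\le\ell\le L$. In the coordinates other than $a$, let $Z_{\ell,a}$ be the cube of radius $1/8$ whose centre has

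$$
(z_{a_k^+},z_{a_k^-})=\begin{cases}(1/4,\,3/4),&k\le\ell,\\(3/4,\,1/4),&k>\ell,\end{cases}
$$

and all other coordinates equal to $1/2$. By (P), the coefficient of $x_a$ in $g_{\ell,a}$ is at least $1-\delta$. So $z=(x_{a'})_{a'\ne a}$ and $t=g_{\ell,a}(x)$ form a linear coordinate system. Write $x^{\ell,a}(z,t)$ for the point with these coordinates.

**Lemma A.3.** *Let $z\in Z_{\ell,a}$ and $x=x^{\ell,a}(z,\pm\tau)$. Then $\|x\|\le7/8$, and $g_{k,a'}(x)\ge3\tau$ for all $(k,a')\ne(\ell,a)$. Under (6),*

$$
x^{\ell,a}(z,\tau)\in\mathcal P'\qquad\text{and}\qquad x^{\ell,a}(z,-\tau)\notin\mathcal P'.
$$

*Proof.* The coordinates of $z$ lie in $[1/8,7/8]$, and (P) gives $|x_a|\le\tau+\delta\|x\|$. Thus $\|x\|\le7/8$. For $a'\ne a$, (P) gives $g_{k,a'}(x)\ge1/8-\delta\ge3\tau$.

For the label $a$, we have $g_{k,a}(x)-g_{k-1,a}(x)=((V_k-I)G_{k-1}x)_a$. Lemma A.1 and (P) give

$$
\big|g_{k,a}(x)-g_{k-1,a}(x)-\gamma(z_{a_k^+}-z_{a_k^-})\big|\le2\gamma\delta+(1+\delta)\gamma/128\le\gamma/8.
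$$

The increment is therefore at most $-\gamma/8$ for $k\le\ell$, and at least $\gamma/8$ for $k>\ell$. For $k\ne\ell$, it follows that $g_{k,a}(x)\ge-\tau+\gamma/8\ge3\tau$. In particular, $x^{\ell,a}(z,\tau)\in\mathcal P_\tau\subset\mathcal P'$.

Now let $x=x^{\ell,a}(z,-\tau)$. All neurons of $\theta^\star$ before layer $\ell$ are active, and layer $\ell$ outputs $G_\ell x+\tau e_a$, where $e_a$ is the basis vector. By induction, the pre-activation of a layer $k>\ell$ is $G_kx+\tau V_k\cdots V_{\ell+1}e_a$, whose entries are at least $3\tau-\delta\tau>0$. Hence

$$
\|F(x)-G_Lx\|=\tau\|V_L\cdots V_{\ell+1}e_a\|\ge(1-\delta)\tau>7\tau/8.
$$

By (8), $x\notin\mathcal P'$. ∎

We can now identify the neurons of $\theta'$.

**Lemma A.4 (Stable identifiability).** *Under (6), there is a bijection between the neurons of $\theta^\star$ and those of $\theta'$ that preserves layers and pixels. If $g'$ is the form of the neuron matched with $(\ell,a)$, then for some $\lambda_{\ell,a}>0$,*

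$$
\|\nabla g'/\lambda_{\ell,a}-\nabla g_{\ell,a}\|_1\le8\tau. \tag{9}
$$

*Proof.* Let $\mathcal N_{\ell,a}$ be the set of neurons of $\theta'$ whose form is negative at $x^{\ell,a}(z,-\tau)$ for some $z\in Z_{\ell,a}$. By Lemma A.3, it is nonempty.

These sets are pairwise disjoint. Indeed, take two points $x^{\ell,a}(z,-\tau)$ and $x^{k,a'}(z',-\tau)$ with $(\ell,a)\ne(k,a')$. Each form of $\theta^\star$ is at least $-\tau$ at both points and at least $3\tau$ at one of them. Their midpoint thus lies in $\mathcal P_\tau\subset\mathcal P'$, so no form of $\theta'$ is negative at both.

There are $NL$ sets and $NL$ neurons. Each set is therefore a singleton, which defines the bijection. By Lemma A.3, the matched form $g'$ must be negative at $x^{\ell,a}(z,-\tau)$ for *every* $z\in Z_{\ell,a}$. Write $g'=\lambda t+h(z)$ with $h$ affine. Then

$$
\lambda\tau+h(z)\ge0>-\lambda\tau+h(z)\qquad(z\in Z_{\ell,a}).
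$$

Thus $\lambda>0$, and $|h|\le\lambda\tau$ on a cube of radius $1/8$. This gives $\|\nabla h\|_1\le8\lambda\tau$, which is (9).

It remains to locate the matched neuron. Let $a=(i,u)$. Since $8\tau<\gamma$, Lemma A.1(3) and (9) show that $g'$ depends on both $x_a$ and $x_{a_\ell^+}$. In some order, these inputs lie at the pixels

$$
u-\ell v_i\qquad\text{and}\qquad u-\ell v_i+\ell\mathbf d.
$$

A neuron in layer $k$ at pixel $q$ depends only on $q+\{0,\dots,k(p-1)\}^2$. Since $m>2L(p-1)$, this square contains both pixels only if $k\ge\ell$. The layer indices have the same sum on both sides of the bijection, so $k=\ell$ for every neuron. The two pixels are then opposite corners of the square, which forces $q=u-\ell v_i$. ∎

### A.3 Proof of Theorem 4.1

We prove that every $b$-bit network satisfies

$$
\operatorname{Err}(\theta^\star,\theta')\ge\begin{cases}0.063\,\tau&\text{without biases},\\0.047\,\tau&\text{with biases}.\end{cases} \tag{10}
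$$

The theorem then follows from $B(\theta^\star)\le(1+\delta)\tau/2$. We may assume (6), since otherwise (10) is immediate.

**Step 1: Normalization.** In each layer $1\le\ell<L$ of $\theta'$, label the neurons by the bijection of Lemma A.4 and divide their forms by $\lambda_{\ell,a}$. Keep the existing labels and scales of the input and output. Let $\hat G_\ell$ be the linear part of the resulting forms of layer $\ell$. Then $\hat G_0=I$ and $\hat G_\ell=\hat V_\ell\hat G_{\ell-1}$, where $\hat V_\ell$ is obtained from $W'_\ell$ by permuting and positively scaling rows and columns.

Put $E_\ell=\hat G_\ell-G_\ell$ and $\Delta_\ell=\hat V_\ell-V_\ell$. By Lemmas A.2 and A.4, $\|E_\ell\|\le8\tau$ for all $\ell$, so $\|\hat G_\ell^{-1}\|\le1.001$. The identity

$$
\Delta_\ell=(E_\ell-V_\ell E_{\ell-1})\hat G_{\ell-1}^{-1} \tag{11}
$$

gives $\|\Delta_\ell\|\le17\tau$. Hence $\|\hat V_\ell-I\|\le3\gamma$.

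**Step 2: The layer errors add up.** Let $U_\ell=E_\ell\hat G_\ell^{-1}$, so that $U_0=0$ and $\|U_\ell\|\le8.01\tau$. Equation (11) reads $\Delta_\ell=U_\ell\hat V_\ell-V_\ell U_{\ell-1}$. Therefore

$$
\|\Delta_\ell-(U_\ell-U_{\ell-1})\|\le49\gamma\tau.
$$

By (P), we also have $\|U_L-E_L\|\le\delta\tau/2=2L\gamma\tau$. Summing over layers, the matrix $X=\sum_\ell\Delta_\ell$ satisfies

$$
\|X-E_L\|\le51L\gamma\tau\le0.0016\,\tau. \tag{12}
$$

Neurons with the same layer and label occupy the same pixel in both networks. By Lemma A.1(2), both $V_k$ and $\hat V_k$ thus vanish at the two entries of an $\ell$-pair when $k\ne\ell$. At these two entries, $X$ equals $\Delta_\ell$.

**Step 3: Every pair contributes.** Let $\{a,a'\}$ be an $\ell$-pair, and write $\hat V=\hat V_\ell$. If $\hat V_{aa'}\le0$ or $\hat V_{a'a}\le0$, then one of $X_{aa'}$, $X_{a'a}$ is at most $-\eta/2$.

Otherwise, consider the positive number

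$$
\frac{\hat V_{aa'}\,\hat V_{a'a}}{\hat V_{aa}\,\hat V_{a'a'}}.
$$

It is unchanged by row and column scalings. So it is a product of two ratios, each between nonzero weights of one filter of $\theta'$. Since $\theta'$ is $b$-bit, it is at least $\eta^2$. The diagonal entries of $\hat V$ are at least $1-3\gamma$, so the arithmetic-geometric mean inequality gives

$$
X_{aa'}+X_{a'a}=\hat V_{aa'}+\hat V_{a'a}-\eta\ge(1-6\gamma)\eta.
$$

Let $\psi(t)=\frac13\max(t,0)+\frac23\max(-t,0)$. In both cases,

$$
\psi(X_{aa'})+\psi(X_{a'a})\ge(1-6\gamma)\frac\eta3,\qquad|X_{aa'}|+|X_{a'a}|\ge\frac\eta2. \tag{13}
$$

Over all layers there are $NJ/2$ distinct pairs, where $J=L(p^2-2)c/2$. Since $p\ge3$, we have $J\eta\ge7\tau/18$. Summing (13) over pairs and averaging over rows gives

$$
\max_a\sum_{a'}\psi(X_{aa'})\ge(1-6\gamma)\frac{7\tau}{108}\ge0.0648\,\tau,\qquad\|X\|\ge\frac{7\tau}{72}. \tag{14}
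$$

**Step 4: Choice of the input.** On the cube $[2\delta,1-2\delta]^N$, the map $F'-F$ is affine with linear part $E_L$, by (7) and Lemma A.2. The error is at least half the oscillation of any coordinate of this map. By (12) and (14),

$$
\operatorname{Err}(\theta^\star,\theta')\ge\frac{1-4\delta}2\Big(\frac7{72}-0.0016\Big)\tau\ge0.047\,\tau.
$$

Without biases, $F'-F=E_L$ on this cube. The sum of $\psi$ over a row is a convex combination of the row's positive mass and negative mass. By (12) and (14), some row $a$ of $E_L$ thus has entries of one sign whose absolute values sum to at least $0.0632\,\tau$. Take $x=1-2\delta$ on those coordinates and $x=2\delta$ elsewhere. Then

$$
|(E_Lx)_a|\ge0.0632\,\tau-2\delta\|E_L\|\ge0.063\,\tau.
$$

This proves (10). ∎

### A.4 Proof of Theorem 4.3

Use nearest rounding in the first layer. In a filter of layer $\ell\ge2$, let $f_1\ge\dots\ge f_n$ be the fractional parts of the weights divided by $\eta_\ell$, where $n=n_\ell$. Let $k$ be an integer nearest to $\sum_jf_j$. Round the first $k$ weights up and the others down. The number of nonzero $f_j$ is at least $k$, so the positive and negative rounding errors total $\eta_\ell A_+$ and $\eta_\ell A_-$, where

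$$
A_+=\sum_{j\le k}(1-f_j),\qquad A_-=\sum_{j>k}f_j,\qquad|A_+-A_-|\le\tfrac12.
$$

Choose $t\in[0,1]$ separating the first $k$ fractional parts from the others. Then

$$
A_+A_-\le k(n-k)\,t(1-t)\le n^2/16.
$$

Hence $\min(A_+,A_-)\le n/4$ and $\max(A_+,A_-)\le(n+2)/4$.

The inputs of layer $\ell\ge2$ are nonnegative. Writing $y'_\ell$ for the activations of $\theta'$, we obtain

$$
\|(W_\ell-W'_\ell)y'_{\ell-1}\|\le\kappa_\ell\eta_\ell\|y'_{\ell-1}\|,\qquad\kappa_1=\frac{n_1}2,\quad\kappa_\ell=\frac{n_\ell+2}4\quad(\ell\ge2).
$$

We propagate these errors as in Gonon et al. (2023) and Houache et al. (2025). We have $\|y'_{\ell-1}\|\le D\prod_{k<\ell}r_k$ and

$$
\|y_\ell-y'_\ell\|\le r_\ell\|y_{\ell-1}-y'_{\ell-1}\|+\kappa_\ell\eta_\ell\|y'_{\ell-1}\|.
$$

By induction,

$$
\operatorname{Err}(\theta,\theta')\le D\sum_{\ell=1}^L\kappa_\ell\eta_\ell\prod_{k\ne\ell}r_k. \tag{15}
$$

The theorem follows from $\sum_\ell\kappa_\ell\le(S+n_1+2L)/4$. ∎

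### A.5 Proof of Theorem 4.4

Let $\eta=1/M$. In every layer, take as nonzero weights

$$
K[j,j,0]=1,\qquad K[c,c,\mathbf d]=1,\qquad K[c,j,w]=\eta/2\qquad(j<c,\ w\in\mathcal W\setminus\{0\}).
$$

A rounding keeps the zeros and ones, and changes each weight $\eta/2$ by $\pm\eta/2$. For $x\ge0$, its output in channel $c$ at pixel $0$ is

$$
x(c,L\mathbf d)+\sum_{\ell=1}^L\sum_{j<c}\sum_{w\ne0}K'_\ell[c,j,w]\;x\big(j,(L-\ell)\mathbf d+w\big).
$$

The same formula with $K$ gives the original output. The $L(c-1)(p^2-1)$ input coordinates in the sum are distinct, and at least half of their rounding errors have the same sign. Set those coordinates to $D$ and all others to zero. This gives

$$
\operatorname{Err}(\theta,\theta')\ge DL(c-1)(p^2-1)\,\eta/4.
$$

Finally, $r_\ell\le1+2p^2c\eta$, so $B(\theta)\le\frac12DS\eta\,e^{2S/M}$. Dividing proves the theorem. ∎

### A.6 Proof of Corollary 4.5

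Multiply layer $\ell$ of $\theta^\star$ by $\rho_\ell/\|W_\ell\|$. This multiplies its realization by at least $\Pi/(1+\delta)$. The set of realizations of $b$-bit networks is invariant under positive multiples. The lower bound in (3) thus follows from (10), since $0.063/(1+\delta)>1/16$.

For the upper bound, a network with a zero layer is represented exactly. For any other network, insert $\eta_\ell\le\rho_\ell/M$ and $r_\ell\le\rho_\ell(1+p^2c/M)$ into (15). The last inequality in (3) uses $L\ge2$ and $p^2c\ge36$.

Now put $\Lambda=DS\Pi/\varepsilon$, so that $\Lambda\ge2^{26}LS$. For $b=\lfloor\log_2\Lambda\rfloor$, we have $M\ge0.4\Lambda$, and (3) gives $\mathcal E_b\le\varepsilon$. For $b=\lfloor\log_2\Lambda\rfloor-4$, we have $2^{20}LS\le M<\Lambda/16$, and (3) gives $\mathcal E_b>\varepsilon$. Since $\mathcal E_b$ is nonincreasing in $b$, this proves (4). ∎
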